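\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}

\title{Randomized Upper and Lower Bounds for Cutting a Cake with Bounded Densities into Connected Proportional Pieces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exactly proportional cake cutting with connected pieces needs $\Omega(n\log n)$ Robertson-Webb queries, even with randomization. We show that this bound depends on unbounded value densities. If all densities lie in $[1/K,K]$ for a known $K\ge2$, then $K^{O(1)}n$ expected queries suffice, although deterministic protocols still need $\Omega(n\log n)$. The polynomial dependence on $K$ is necessary: randomized protocols need $\Omega(n\min\{K,\log^{1/6}n\})$ expected queries.
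\end{abstract}

\section{Introduction}

\subsection{Problem Description}
A cake $[0,1]$ is to be shared among $n\ge2$ players. Player $p$ values it by a private nonatomic probability measure $\mu_p$, which a protocol learns about through cut and evaluation queries. We call a protocol \emph{fair} if it always gives every player $p$ a single interval $I$ with $\mu_p(I)\ge1/n$.

In the instances used to prove the randomized lower bound for this problem, each player's value sits on tiny intervals that are worthless to everyone else. We ask how much of the bound survives when the players disagree less. An instance is \emph{$K$-bounded} if every $\mu_p$ has a density with values in $[1/K,K]$. Let $Q(n,K)$ be the least worst-case expected number of queries of a randomized protocol that knows $K$ and is fair on all $K$-bounded instances.

\subsection{Previous Results}
On the algorithmic side, the last-diminisher protocol reported by Steinhaus \cite{St} is fair with $O(n^2)$ queries, and the protocol of Even and Paz \cite{EvP} is fair with $O(n\log n)$. Linear query bounds have been obtained by relaxing the goal. Edmonds and Pruhs \cite{EP06} used $O(n)$ randomized queries to give each player a constant fraction of $1/n$. Shah \cite{Sh} recently achieved exact proportionality with $O(n)$ expected queries, using disconnected pieces.

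As for lower bounds, Woeginger and Sgall \cite{WS} proved that deterministic fair protocols need $\Omega(n\log n)$ queries, and Edmonds and Pruhs \cite{EP11} proved the same for disconnected pieces. Farhadi and Hajiaghayi \cite{FH} adapted the latter argument to densities in $(0,2]$, in order to treat chores. Arndt, Pruhs and Tran \cite{APT} extended the Woeginger-Sgall bound to randomized protocols, and Shah \cite{Sh} removed the restrictions on queries from their result. These randomized bounds use the Woeginger-Sgall instances, which are not $K$-bounded for any $K$. We know of no earlier bound on $Q(n,K)$ other than $\Omega(n)$ and $O(n\log n)$.

\subsection{Our Results and Organization of the Paper}
We prove that for all $n\ge 2$ and $K\ge2$,
\[
\Omega\bigl(n\min\{K,\log^{1/6}n\}\bigr)\;\le\;Q(n,K)\;\le\;O\bigl(n\min\{K^{52},\log n\}\bigr).
\]
So the optimal number of queries per player is polynomially related to $\min\{K,\log n\}$. The exponents do not match, and we have not tried to optimize them.

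The upper bound shows that the theorem of \cite{APT} cannot be extended to any fixed $K$: there, pieces can be both connected and exactly proportional at linear cost. The same holds for Lipschitz densities with a fixed Lipschitz constant, even if they vanish in places. Randomness is essential, since deterministic protocols need $\Omega(n\log n)$ queries for every $K>1$. The lower bound shows that the cost is superlinear as soon as $K$ grows with $n$, however slowly.

Section~\ref{sec:model} fixes the model. Section~\ref{sec:ub} gives the protocol (Theorem~\ref{thm:ub}) and the Lipschitz corollary. Section~\ref{sec:lb} gives the randomized and deterministic lower bounds (Theorems~\ref{thm:lb} and~\ref{thm:det}). The two sections are independent, and each has its own notation.

\section{The Cake Cutting Model}\label{sec:model}

\subsection{The Robertson-Webb Model \cite{RW,WS}}
There are two queries.
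\begin{itemize}
\item Cut$(p,\alpha)$ returns the least $x$ with $\mu_p([0,x])=\alpha$.
\item Eval$(p,x)$ returns $\mu_p([0,x])$.
\end{itemize}
Computation on the answers is free. Queries are \emph{restricted} if every evaluated point, and every interior endpoint of a piece, was returned by an earlier cut. This is the setting of \cite{WS,APT}.

\subsection{Discussion of the Model}
Our protocol uses only restricted queries. Our lower bounds allow arbitrary evaluation points and endpoints. They also apply to queries about intervals that do not start at $0$, since such a query can be replaced by two of the above.

For the upper bound, only ratios between players matter. If $\mu_p\le K\mu_q$ for all $p,q$, then measuring length by $\mu_1$ makes the instance $K$-bounded, at the price of one extra evaluation per cut.

\section{The Upper Bound Construction}\label{sec:ub}

The protocol serves players from left to right, as in the last-diminisher protocol, but only a few sampled players bid for each piece. A player who is not sampled may lose value. We show that the gains outweigh these losses, and we keep accounts that pass the gains to the players who need them. Sampled candidates also appear in \cite{EP06,Sh}, and a random reference player appears in \cite{Sh}.

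\subsection{The Accounts}
Multiply values by $n$, so that each player needs value $1$. Rescale lengths so that all densities lie in $[1,K^2]$, and \emph{write $K$ for $K^2$} until the proof of Theorem~\ref{thm:ub}. The cake is now $[0,\ell]$. Extend every measure to $\mathbb R$ with density $1$; questions about the extension need no queries.

Let $\mu_q(a,a')$ be the value of the interval between $a$ and $a'$, with the sign of $a'-a$. Write $x^+=\max\{x,0\}$, $x^-=(-x)^+$ and $\phi(x)=x^+/K-Kx^-$. The function $\phi$ is increasing and superadditive, and for all players $p,q$,
\begin{equation}\label{eq:basic}
|a'-a|\le|\mu_q(a,a')|\le K|a'-a|,\qquad \mu_q(a,a')\ge\phi\bigl(\mu_p(a,a')\bigr).
\end{equation}

A \emph{state} consists of the set $P$ of $r$ unserved players, the right end $y$ of the pieces given out, and a real number $B$, the \emph{bank}. With one evaluation per player we compute $u_q$, $U$ and $\Psi$ from
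\[
\mu_q(y,\ell)=r(1+u_q)+B,\qquad U=\sum_{q\in P}|u_q|,\qquad \Psi=B+\sum_{q\in P}\phi(u_q).
\]
Initially $y=B=0$, so $U=\Psi=0$.

\begin{lemma}\label{lem:end}
From a state with $\Psi\ge0$, a fair division can be completed with $O(r^2)$ queries.
\end{lemma}
\begin{proof}
Each $q\in P$ marks the point $m_q$ with $\mu_q(y,m_q)=1+u_q$. A player $p$ with the leftmost mark receives the interval $[y,y']$ worth $1$ to $p$, and we add $\phi(u_p)$ to $B$. Since $\mu_p(y',m_p)=u_p$, every other $q$ has $\mu_q(y,y')\le1+u_q-\phi(u_p)$ by \eqref{eq:basic}. So no $u_q$ decreases, and neither does $\Psi$. Repeat until one player $q$ remains. Then $\mu_q(y,\ell)=1+u_q+B\ge1+\Psi\ge1$. Hence $q$ can take $[y,\ell]$, and all earlier pieces lie inside the cake.
\end{proof}

\subsection{The Stages}
Let $\eta_j=1/(2Kj)$. Stage $j=1,2,\dots$ starts in a state with $r\ge100$ and $\Psi\ge\eta_jU$. It serves $k=\lfloor r/100\rfloor$ players and ends in a state with $\Psi\ge\eta_{j+1}U$. Once $r<100$, we apply Lemma~\ref{lem:end}. For a small absolute constant $c>0$, the stage uses the parameters
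\[
\eta=\eta_j-\eta_{j+1},\qquad \theta=c\eta/K^3,\qquad \epsilon=\theta^2/K^2,\qquad d=\lceil10^6K^6/\epsilon^2\rceil=O(K^{26}j^8).
\]
It repeats the following \emph{attempt} until one succeeds. Write $y_0=y$.

\begin{enumerate}
\item \textbf{Handicaps.} Find the points $z_q$ with $\mu_q(y_0,z_q)=k(1+u_q)$, and let $z$ be a median one. Put
\[
L_q=\mu_q(z_q,z)^+,\qquad \Lambda=\frac1r\sum_{q\in P}L_q,\qquad v_q=u_q+\frac{\theta L_q}{r},\qquad w_q=\frac1{2r}+\frac{L_q}{2r\Lambda}.
\]
If $\Lambda=0$, put $w_q=1/r$. Thus $w$ is a probability distribution on $P$.

\item \textbf{Reference.} For $0\le i\le k$ define $x_{q,i}$ by $\mu_q(y_0,x_{q,i})=i(1+v_q)$, and let $\dist(p,q)=\max_i|x_{p,i}-x_{q,i}|$. These points are queried only when needed. Draw $o,o'\in P$ independently and uniformly. Put $x_i=x_{o,i}$ and $\tau_0=\dist(o,o')$.

\item \textbf{Race.} For $i=1,\dots,k$ do the following. Call an unserved player $q$ \emph{eligible} if $|x_{q,i-1}-x_{i-1}|\le\tau_0$ and $|x_{q,i}-x_i|\le\tau_0$. Draw uniformly from $P$ until an eligible player appears. This player is a candidate, and so are the unserved players among $d$ independent draws from $w$. The \emph{mark} $m_{q,i}$ of an unserved player is defined by $\mu_q(y_{i-1},m_{q,i})=1+v_q$. Let $p_i$ be a candidate with the leftmost mark, and call this mark $M_i$. Serve $p_i$ the interval $[y_{i-1},y_i]$ worth $1$ to $p_i$.

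\item \textbf{Check.} Add $b=\sum_i\phi(v_{p_i})$ to the bank and compute the new state. The attempt succeeds if this state has $\Psi\ge\eta_{j+1}U$. Otherwise undo the attempt.
\end{enumerate}

We also abandon an attempt once the searches for eligible players have used more than $200k$ draws in total. An attempt therefore costs $O(dr)$ queries. The lemmas below analyze the race without this rule.

\begin{lemma}\label{lem:typ}
With probability at least $1/4$, the pair $(o,o')$ is \emph{typical}, meaning that
\begin{enumerate}
\item[(a)] the \emph{cluster} $\{q:\dist(o,q)\le\tau_0\}$ has at least $r/8$ players;
\item[(b)] at least $r^2/8$ ordered pairs $(p,q)$ have $\dist(p,q)\ge\tau_0$;
\item[(c)] $x_k\le z$.
\end{enumerate}
\end{lemma}
\begin{proof}
Given $o$, the number $\tau_0$ is a uniform sample from the distances to $o$, so (a) fails with probability at most $1/8$. It is also a uniform sample from all pairwise distances, so the same holds for (b). At least half of the players have $z_q\le z$. For them $\mu_q(z_q,x_{q,k})=\theta L_qk/r\le L_q$, so $x_{q,k}\le z$. Hence (c) fails with probability at most $1/2$.
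\end{proof}

\subsection{Regret Argument}

\begin{theorem}\label{thm:ub}
For every $K\ge2$ there is a randomized protocol with restricted queries that is fair on all $K$-bounded instances and makes $O(K^{52}n)$ queries in expectation.
\end{theorem}

It suffices to show that an attempt succeeds with constant probability. Fix a typical pair. At all times at least $r/10$ cluster players are unserved. They are all eligible, and their $w$-weight is at least $1/20$. Put
\[
\tau=\tau_0+U+\Lambda,\qquad W=\sum_{i\le k}|v_{p_i}|\le U+\Lambda,\qquad S_i=x_i-y_i .
\]
We call $S_i$ the \emph{lead}. Define the \emph{gain} and the \emph{regret} of player $q$ by
\[
g_q(i)=\sum_{h\le i}\mu_q(M_h,m_{q,h}),\qquad R_q(i)=\sum_{h\le i}(M_h-m_{q,h})^+,
\]
where both sums stop when $q$ is served. Over any range of steps, $g_q$ falls by at most $K$ times the increase of $R_q$.

If $q$ is unserved after step $i$, telescoping gives $g_q(i)=\mu_q(y_i,x_{q,i})-\sum_{h\le i}\mu_q(y_h,M_h)$. Since $\mu_{p_h}(y_h,M_h)=v_{p_h}$, \eqref{eq:basic} gives the following for such $q$ (with $i=k$ in the second inequality):
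\begin{gather}
|g_q(i)-\mu_q(y_i,x_{q,i})|\le KW,\qquad g_q(k)\le\mu_q(y_k,x_{q,k})-b,\label{eq:tel}\\
|g_q(i)-\mu_q(y_i,x_i)|\le K\tau\quad\text{if }|x_{q,i}-x_i|\le\tau_0.\label{eq:near}
\end{gather}

\begin{lemma}\label{lem:regret}
Fix the history through step $t$, and a positive number $s\ge\tau$. Let $T\in[t,k]$ be a stopping time with $|S_i|\le s$ for $t\le i<T$. Then
\[
\E\sum_qw_q\min\{R_q(T)-R_q(t),\,s\}\le120Ks/d .
\]
\end{lemma}
\begin{proof}
Let $f(x)=\min\{x^+,s\}$. For a step $i\in(t,T]$, let $\gamma_i$ be the average of $f(m_{q,i}-M_i)$ over the eligible players. Let $\rho_i=\sum_q w_qf(M_i-m_{q,i})$, where served players have mark $+\infty$.

We first show that $\E\gamma_i\ge d\,\E\rho_i$, conditionally on the earlier steps. Let $A$ be the mark of the eligible candidate and $Y_1,\dots,Y_d$ the marks of the draws from $w$. Let $Y_0$ be the mark of one more independent draw from $w$. Let $\mathcal E_h$ be the event that $Y_h$ is the unique minimum of $Y_0,\dots,Y_d$. Then $\E\rho_i=\E f(M_i-Y_0)\le\E[f(A-Y_0)\mathbf 1_{\mathcal E_0}]$. By symmetry,
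\[
d\,\E\rho_i\le\sum_{h=1}^d\E[f(A-Y_h)\mathbf 1_{\mathcal E_h}]\le\E f\bigl(A-\min_{1\le h\le d}Y_h\bigr)\le\E\gamma_i .
\]
The last step holds because $A$ is the mark of a uniform eligible player, independent of the $Y_h$, and $M_i\le\min_{1\le h\le d}Y_h$.

Now clip each $g_q(i)$ to $[-3Ks,3Ks]$, and let $\Phi_i$ be the average over $q\in P$. An eligible player has $|g_q(i-1)|\le2Ks$ by \eqref{eq:near}. If that player's mark is at least $M_i$, the clipped gain rises by at least $f(m_{q,i}-M_i)$. The clipped gain of any player falls by at most $6Kf(M_i-m_{q,i})$. As $1/r\le2w_q$,
\[
\Phi_i-\Phi_{i-1}\ge\gamma_i/10-12K\rho_i .
\]
Summing over $t<i\le T$ gives $6Ks\ge(d/10-12K)\,\E\sum_i\rho_i\ge(d/20)\,\E\sum_i\rho_i$. The lemma follows since $f$ is subadditive.
\end{proof}

\begin{lemma}\label{lem:dich}
With probability at least $4/5$, one of the following holds:
\begin{enumerate}
\item[(I)] $S_k\ge10K^2\tau$;
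\item[(II)] $S_k\ge-400K^3\tau$, and the players with $R_q(k)>\epsilon\tau$ have $w$-weight at most $\epsilon$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose $S_{i-1}\ge\tau_0$, and let $q$ be the eligible candidate of step $i$. Then $\mu_q(m_{q,i},x_{q,i})=\mu_q(y_{i-1},x_{q,i-1})\ge S_{i-1}-\tau_0$, and $y_i\le m_{q,i}+|v_{p_i}|$. Hence
\begin{equation}\label{eq:step}
S_i\ge S_{i-1}/K-2\tau .
\end{equation}
If $\tau=0$, this gives (I) by induction. So assume $\tau>0$.

Let $s=400K^3\tau$. Let $T$ be the first step with $|S_T|>s$, or $k$ if there is none. By Lemma~\ref{lem:regret} and Markov's inequality, with probability at least $9/10$,
\[
\sum_qw_q\min\{R_q(T),s\}\le\epsilon^2\tau .
\]
This event excludes $S_T<-s$. Indeed, \eqref{eq:near} would then give $g_q(T)\le-s/2$, and so $R_q(T)\ge s/(2K)$, for all unserved cluster players. On this event, therefore, either (II) holds or $S_T>s$.

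It remains to show that, given any history with $S_T>s$, (I) holds with probability at least $9/10$. Split the rest of the race into epochs. An epoch that starts with lead $\sigma\ge s/10$ ends when the lead exceeds $8K^2\sigma$, when it drops below $\sigma/(4K)$ (a \emph{fall}), or when the race ends. We stop forming epochs if one ends in a fall with lead below $s/10$.

After a fall the lead is at least $\sigma/(8K^2)$, by \eqref{eq:step}. By \eqref{eq:near}, a fall takes the gain of each unserved cluster player from at least $\sigma-K\tau$ to at most $\sigma/4+K\tau$. So each of them has incurred regret at least $\sigma/(2K)$ during the epoch. Lemma~\ref{lem:regret}, applied with $8K^2\sigma$ in place of $s$, bounds the probability of a fall by $38400K^4/d\le1/(16K^2)$.

Consider the reciprocal of the lead at the ends of epochs, set to $0$ if the race ends without a fall. It is a nonnegative supermartingale, because
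\[
\frac1{8K^2\sigma}+\frac1{16K^2}\cdot\frac{8K^2}\sigma\le\frac1\sigma .
\]
It starts below $1/s$, so it exceeds $10/s$ with probability at most $1/10$. If it never does, then $S_k\ge s/(40K)=10K^2\tau$.
\end{proof}

\begin{lemma}\label{lem:acc}
If (I) or (II) holds, the attempt succeeds.
\end{lemma}
\begin{proof}
Use primes for the new state, so that $r'=r-k$. For $q\in P'$ we have $u'_q=u_q+\delta_q/r'$, where
\begin{equation}\label{eq:delta}
\delta_q=\mu_q(y_k,z_q)-b=\mu_q(y_k,z)-\mu_q(z_q,z)-b .
\end{equation}
Let $\Lambda_1=\frac1r\sum_iL_{p_i}$. Then $b\ge\sum_i\phi(u_{p_i})+\theta\Lambda_1/K$ and $|b|\le KW\le K\tau$. The function $\phi^*(x)=\phi(x)-\eta_{j+1}|x|$ is increasing, superadditive, and at least $x^+/(2K)-2Kx^-$. Using $\Psi\ge\eta_jU$, we get
\begin{equation}\label{eq:goal}
\Psi'-\eta_{j+1}U'=B+b+\sum_{q\in P'}\phi^*(u'_q)\ge\eta U+\frac{\theta\Lambda_1}K+\frac1{r'}\sum_{q\in P'}\phi^*(\delta_q).
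\end{equation}
We must show that the right side is nonnegative.

In case (I), \eqref{eq:delta} and (c) give $\delta_q\ge(10K^2-K)\tau-L_q$. So the last term of \eqref{eq:goal} is at least $4K\tau-4K\Lambda\ge0$.

In case (II), let $G$ and $D$ be the averages of $\delta_q^+$ and $\delta_q^-$ over $P'$, and let $N=G+U+\theta\Lambda_1$. The right side of \eqref{eq:goal} is at least $\eta N-2KD$, and $W\le N$. Below, implied constants do not depend on $c$.

Call $q$ \emph{bad} if $R_q(k)>\epsilon\tau$, and \emph{good} if it is in $P'$ and not bad. By the choice of $w$, at most $2\epsilon r$ players are bad, and their $L_q$ sum to at most $2\epsilon r\Lambda$. Let $\Lambda_2=\frac1r\sum_{q\text{ good}}L_q$, so that $\Lambda\le\Lambda_1+\Lambda_2+2\epsilon\tau$.

\emph{Bounding $D$.} Since $\mu_q(z_q,x_{q,k})\le\theta L_q$, \eqref{eq:tel} shows that every good $q$ has
\begin{equation}\label{eq:good}
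\delta_q\ge g_q(k)-\theta L_q\ge-K\epsilon\tau-\theta L_q .
\end{equation}
Every $q\in P'$ has $\delta_q\ge-401K^4\tau-L_q$, by \eqref{eq:delta}, (c) and (II). Hence
\[
D=O(K^4\epsilon\tau+\theta\Lambda_2).
\]

\emph{Bounding $\Lambda_2$.} Let $e=(z-y_k)^+$. At least $r/3$ players of $P'$ have $z_q\ge z$. If $e>0$, each of them has $\delta_q\ge e-KN$. So $e\le3G+KN$. For good $q$, \eqref{eq:delta} and \eqref{eq:good} give $L_q\le Ke+KN+K\epsilon\tau+\theta L_q$. Hence
\[
\Lambda_2=O(K^2N+K\epsilon\tau).
\]

\emph{Bounding $\tau_0$.} For good $q$ and all $i$ we have $-K\epsilon\tau\le g_q(i)\le g_q(k)+K\epsilon\tau$. By \eqref{eq:basic}, \eqref{eq:tel} and \eqref{eq:good},
\[
|x_{q,i}-y_i|\le a_q:=\delta_q^++\theta L_q+K\epsilon\tau+KN .
\]
By (b), at least $r^2/10$ ordered pairs of good players have $\tau_0\le\dist(p,q)\le a_p+a_q$. Summing over these pairs gives
\[
\tau_0=O(KN+\theta\Lambda_2+K\epsilon\tau).
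\]

The last two bounds, with $\Lambda_1\le N/\theta$ and $K^2\le1/\theta$, give $\tau=\tau_0+U+\Lambda=O(N/\theta+K\epsilon\tau)$. For small $c$ the last term can be absorbed, so $\tau=O(N/\theta)$. As $\epsilon=\theta^2/K^2$, we get $D=O(K^2\theta N)$. Thus $2KD=O(c\eta N)$, which is at most $\eta N$ for small $c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
A stage ends only when its check is passed, so the protocol is fair by Lemma~\ref{lem:end}. Every point that it evaluates, and every interior endpoint, comes from a cut.

Given a typical pair, the searches for eligible players take at most $10k$ draws in expectation. So the attempt is abandoned with probability at most $1/20$. By Lemmas~\ref{lem:typ}, \ref{lem:dich} and~\ref{lem:acc}, an attempt succeeds with probability at least $\frac14(\frac45-\frac1{20})=\frac3{16}$.

Stage $j$ has $r\le(199/200)^{j-1}n$, so the expected number of queries is
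\[
\sum_{j\ge1}O\bigl(K^{26}j^8(199/200)^{j}n\bigr)=O(K^{26}n).
\]
Undoing the substitution of $K$ for $K^2$ gives the stated bound.
\end{proof}

\begin{corollary}
If all densities on $[0,1]$ are $L$-Lipschitz for a known $L$, then a fair division can be found with $O(n\log(2+L))$ expected queries.
\end{corollary}
\begin{proof}
Run the Even-Paz protocol. A subproblem with $m\ge2$ players at depth $j$ has $m=\Theta(n/2^j)$ and costs $O(m)$ queries to split. Its interval $I$ is worth at least $m/n$ to each of its players.

If $L|I|^2\le m/(2n)$, then each of their densities lies between $1/2$ and $3/2$ times its mean on $I$. In that case we finish the subproblem by Theorem~\ref{thm:ub} with $K=2$, at expected cost $O(m)$.

The intervals at depth $j$ are disjoint, so only $O(\sqrt{L2^j})$ of them fail this test. Splitting them costs $O(n\min\{1,\sqrt{L/2^j}\})$. Summing over $j$ gives the claim.
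\end{proof}

\section{The Lower Bound Construction}\label{sec:lb}

As in \cite{WS}, the cake will have $n+1$ parts, each worth slightly less than a fair share. To make up the difference, many players must have a cut placed where their own density is not small. We hide such places at many scales, so that searching any one scale is unlikely to help.

\subsection{The Instances}
Let $H$ be the largest integer with $H^{10H+3}\le n$, so that $H=\Theta(\log n/\log\log n)$. Until the proof of Theorem~\ref{thm:lb}, assume that $H$ is large and $6\le K\le H^{1/5}$. All implied constants are absolute.

Rescale lengths and values by $n+1$. Each player independently draws a function $G$ on $[0,1]^2$, and values $[0,i+t]$ at $i+G(i/n,t)$ for $i\in\{0,\dots,n\}$ and $t\in[0,1]$. The player's density is $\partial_tG$, and a fair share is $1+1/n$. We now define $G$.

Let $m=KH/4$. Let $\zeta$ be a function with period $1$ and mean $0$, such that on each period $\zeta'+1$ is a tent of width $1/m$ and height $2m$, and is zero elsewhere. Then $|\zeta|\le1$. The supports of the tents are called \emph{spikes}.

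For each \emph{level} $j=1,\dots,H$ put $w_j=H^{-10j}$ and $s_j=H^{1/4}w_j$. The \emph{nodes} of level $j$ are the points $v=(x_v,t_v)$ of $(w_j\mathbb Z)^2\cap(0,1)^2$. Nodes of different levels are regarded as distinct. Let $\lambda(u)=\cos^2(\pi u/2)$ for $|u|\le1$, and $\lambda(u)=0$ otherwise. Put
\[
\lambda_v(x,t)=\lambda\Bigl(\frac{x-x_v}{w_j}\Bigr)\lambda\Bigl(\frac{t-t_v}{w_j}\Bigr).
\]
The sum $\omega_j$ of the $\lambda_v$ of level $j$ is at most $1$, and equals $1$ on $[w_1,1-w_1]^2$.

Each node independently draws a uniform \emph{phase} $\varphi_v\in[0,1)$ and an independent \emph{mask} $\xi_v$. The mask has density proportional to $e^{-|\xi|}$ on $[-\Xi,\Xi]$, where $\Xi=3\ln H+3$. Summing over the nodes of level $j$, put
\[
Y_v(t)=\zeta(t/s_j+\varphi_v)+\xi_v,\qquad P_j=\frac{4s_j}{5H}\sum_v\lambda_vY_v .
\]
With $e_t$ the unit vector in the $t$ direction, $\nabla P_j=\bigl(\beta_j-\frac{4\omega_j}{5H}\bigr)e_t+N_j$, where
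\[
\beta_j=\frac4{5H}\sum_v\lambda_v\cdot\bigl(\zeta'(t/s_j+\varphi_v)+1\bigr),\qquad N_j=\frac{4s_j}{5H}\sum_vY_v\nabla\lambda_v .
\]
At most four terms of each sum are nonzero at any point. So $0\le\beta_j\le K/2$, $|N_j|\le\nu$ for some $\nu=O(H^{-3/4}\log H)$, and $|P_j|=O(w_j)$. Both $\beta_j$ and $N_j$ have Lipschitz constant $O(H^2/w_j)$.

Finally, we switch off the finer levels wherever the coarser ones have added too much. Let $\chi$ equal $1$ on $[0,1/100]$, equal $0$ on $[1/50,\infty)$, and be linear in between. With $D_0=0$, put
\[
D_j=\max_{l\le j}\Bigl(\sum_{h\le l}\beta_h+\Bigl|\sum_{h\le l}N_h\Bigr|\Bigr),\qquad\kappa_j=\chi(D_{j-1}),\qquad G=t+\sum_{j=1}^H\kappa_jP_j .
\]
Then $G(x,0)=0$ and $G(x,1)=1$. Call a point $z$ \emph{special} for the player if $D_H(z)>1/200$.

\begin{lemma}\label{lem:G}
For every outcome, $1/6\le\partial_tG\le K$ and $|\partial_xG|\le1/2$. If $z\in[2w_1,1-2w_1]^2$ is not special, then $\partial_tG\le0.21$ within distance $3/n$ of $z$.
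\end{lemma}
\begin{proof}
As $G$ is Lipschitz, bounds that hold almost everywhere pass to all difference quotients. For $j\ge2$, $\kappa_j$ has Lipschitz constant $O(H^2/w_{j-1})$, and $\kappa_1=1$. So $\sum_j|P_j\nabla\kappa_j|=O(H^{-7})$.

At a given point, $\kappa_j$ is nonincreasing in $j$. If $J$ is the last level with $\kappa_J>0$, then $D_{J-1}<1/50$. Hence $\sum_j\kappa_j\beta_j\le1/50+K/2$, and summation by parts gives $|\sum_j\kappa_jN_j|\le1/50+\nu$. Also $0\le\sum_j\kappa_j\frac{4\omega_j}{5H}\le\frac45$. These bounds give the first claim.

The Lipschitz constant of $D_H$ is $O(H^2/w_H)=O(n/H)$. So $D_H<1/100$ within distance $3/n$ of $z$. There all $\kappa_j$ and $\omega_j$ equal $1$, and $\partial_tG\le1/5+1/100$.
\end{proof}

In particular, every instance we draw is $K$-bounded. A \emph{curve} is a function $\gamma:[0,1]\to[0,1]$ with $\gamma(0)=0$ that is linear with slope $0$, $1$ or $2$ on each interval $[(i-1)/n,i/n]$. There are at most $3^n$ curves.

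\begin{lemma}\label{lem:curve}
Suppose a fair division gives the $i$'th piece from the left to player $p_i$. Then there is a curve $\gamma$ such that $(i/n,\gamma(i/n))$ is special for $p_i$ for at least $n/3$ indices $i$.
\end{lemma}
\begin{proof}
Enlarge the pieces to cover the cake. Each is worth more than $1$, so it has one of the integers $1,\dots,n$ in its interior. Thus the $i$'th piece is $[i-1+t_{i-1},\,i+t_i]$, with all $t_i\in[0,1]$, $t_0=0$ and $t_n=1$.

For the function $G$ of $p_i$, fairness says that $G(i/n,t_i)-G((i-1)/n,t_{i-1})\ge1/n$. As $|\partial_xG|\le1/2$,
\begin{equation}\label{eq:adv}
G(i/n,t_i)-G(i/n,t_{i-1})\ge\frac1{2n}.
\end{equation}
So $t_i-t_{i-1}\ge1/(2Kn)$. In particular, $t_i\in[1/(40K),1-1/(40K)]$ when $n/20\le i\le19n/20$.

Let $\gamma_0=0$ and $\gamma_i=\min\{t_i,\gamma_{i-1}+2/n\}$. This sequence is nondecreasing and at most $1$. It rises by $2/n$ whenever $\gamma_i<t_i$. So at least $n/2$ indices have $\gamma_i=t_i$, and at least $n/3$ of these lie in $[n/20,19n/20]$. For them $t_i-t_{i-1}\le2/n$, so by \eqref{eq:adv} the mean density of $G(i/n,\cdot)$ on $[t_{i-1},t_i]$ is at least $1/4$.

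Round each $\gamma_i$ down to a multiple of $1/n$ and interpolate to get a curve $\gamma$. For the above indices, the second part of Lemma~\ref{lem:G} shows that $(i/n,\gamma(i/n))$ is special.
\end{proof}

\subsection{Exposure Argument}

\begin{theorem}\label{thm:lb}
For $K\ge2$, every randomized protocol that is fair on all $K$-bounded instances makes $\Omega(n\min\{K,\log^{1/6}n\})$ queries in expectation on some such instance.
\end{theorem}

The main step concerns one player and one fixed curve.

\begin{lemma}\label{lem:one}
Fix a curve $\gamma$, and let $q+1\le K$. Suppose an algorithm makes at most $q$ queries to one player and then names a number $x\in[0,1]$. Then $(x,\gamma(x))$ is special with probability $O((q+1)/K)$.
\end{lemma}
\begin{proof}
Each query concerns $G(x,\cdot)$ for a single \emph{column} $x$, which can be read from the query. We answer it by exposing information about the nodes. The values of $G$ and $D_H$ at $(x,t)$ depend only on $Y_v(t)$ and $Y_v'(t)$ for the nodes with $\lambda_v(x,t)>0$.

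A node of level $j$ is \emph{near} if $|t_v-\gamma(x_v)|\le4w_j$. Expose all other nodes completely at the start. A near node is \emph{active} at $x$ if $|x-x_v|<w_j$. At most $18$ nodes per level are active at $x$, and each has $|t_v-\gamma(x)|\le6w_j$. Every node with $\lambda_v(x,\gamma(x))>0$ is active at $x$.

For each near node we keep an interval $I_v$, initially empty, on which $Y_v$ is exposed. There are two operations.
\begin{itemize}
\item To \emph{probe} $x$, enlarge $I_v$ minimally, for every node active at $x$, so that it contains all points within $s_j/m$ of $\gamma(x)$.
\item To \emph{open} $v$, enlarge $I_v$ to $[t_v-7w_j,t_v+7w_j]$.
\end{itemize}
As $s_j/m\le w_j$, the interval $I_v$ never grows beyond the latter one. We stop with an \emph{alarm} if some $I_v$ meets a spike of $Y_v$. We also do so if $|Y_v(\gamma(x))|>\Xi-2$ at the probe that first exposes $v$.

\emph{Answering a query.} First probe the query's column $x$, which reveals $G(x,\gamma(x))$. Let $(x,t)$ be the point that the query evaluates or returns. We now know a number $\Delta$ with $\Delta/K\le|t-\gamma(x)|\le K\Delta$. For an evaluation we know $t$ itself. For a cut, $\Delta$ is the distance from $G(x,\gamma(x))$ to the requested value of $G$.

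On this range of $t$, the active nodes of levels with $s_j/m\ge K\Delta$ are already exposed. Those of levels with $7w_j<\Delta/K$ have $\lambda_v(x,t)=0$. At most one level is of neither kind, because $7K^2m<H^{10}$. Open its active nodes. Now $G(x,\cdot)$ is known on the whole range, and this determines the answer. At the end, also probe the column that the algorithm names.

\emph{Alarms are unlikely.} Each operation is chosen using only exposed data. So, given the history, the nodes are independent, and each is conditioned only on its own exposed data. A first exposure causes an alarm with probability $O(1/m+H^{-3})$. There are at most $18H(q+1)$ first exposures, contributing $O((q+1)/K)$.

Suppose $v$ was first exposed at $t^*$, with $Y_v(t^*)=y$, and there has been no alarm. Then $Y_v$ has slope $-1/s_j$ on $I_v$, so all we know about $v$ is $y$ and that no spike meets $I_v$. The phases with no spike in $I_v$ have measure at least $1/2$. On them, the conditional density of $\varphi_v$ is proportional to $\exp(-|y-\zeta(t^*/s_j+\varphi_v)|)$, since $|y|\le\Xi-2$. This density is therefore at most $2e^2$. So lengthening $I_v$ by $a$ causes an alarm with probability $O(a/s_j)$.

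It remains to bound the sum of these ratios $a/s_j$. The at most $18q$ openings contribute $O(H^{-1/4})$ each. Probes after the first lengthen $I_v$ in total by at most twice the diameter of the set of probed columns at which $v$ is active. Sort the probed columns. A gap $g$ between consecutive ones counts toward this diameter for at most $18$ nodes per level, and only at levels with $2w_j>g$. So it contributes
\[
\sum_{j:\,2w_j>g}O(g/s_j)=O(H^{-1/4}).
\]
There are at most $q$ gaps, and $H^{-1/4}\le1/K$. Thus the total probability of an alarm is $O((q+1)/K)$.

\emph{The terms $N_j$ stay small.} Without an alarm, all $\beta_j$ vanish at each probed point $z=(x,\gamma(x))$. So $D_H(z)$ equals $M(z):=\max_l|\sum_{h\le l}N_h(z)|$. Let $x'$ be the closest previously probed column, let $z'=(x',\gamma(x'))$, and let $g=|x-x'|$. For the first probe, take $g=\infty$ and $M(z')=0$. There are three kinds of levels.
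\begin{itemize}
\item Levels with $w_j\ge H^3g$. By the Lipschitz bound, the sum of $|N_j(z)-N_j(z')|$ over them is $O(1/H)$.
\item Levels with $2w_j\le g$. Their nodes active at $x$ have never been exposed. So the $N_j(z)$ are independent, have mean zero, and are bounded by $\nu$. By Hoeffding's inequality, all their partial sums are $O(\nu\sqrt{H\log H})$, except with probability $1/H$.
\item At most one other level, which contributes at most $\nu$.
\end{itemize}
Thus $M(z)\le M(z')+O(H^{-1/4}\log^{3/2}H)$, except with probability $1/H$. There are at most $q+1\le H^{1/5}$ probes. So, except with further probability $(q+1)/H$, every probed point has $M(z)=O(H^{-1/20}\log^{3/2}H)<1/200$. In particular, the named point is not special.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
First, $n$ queries are necessary. On the uniform instance, all pieces have length $1/n$. There is a countable family of $K$-bounded measures such that every such piece is worth less than $1/n$ to one of them: raise the density slightly on a short rational interval, and lower it uniformly elsewhere. So a protocol that leaves some player unqueried with positive probability is not fair.

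Replace $K$ by $\min\{K,H^{1/5}\}$, and note that $H^{1/5}=\Omega(\log^{1/6}n)$. By the previous paragraph, we may assume that $K$ and $H$ exceed any fixed constant. Choose $q=\Theta(K)$ so that the probability in Lemma~\ref{lem:one} is at most $\pi_0=12^{-6}$.

Fix a deterministic protocol, and suppose that it outputs a fair division within $qn/6$ queries. At most $n/6$ players are queried more than $q$ times. By Lemma~\ref{lem:curve}, there are a curve $\gamma$ and a set $A$ of $\lceil n/6\rceil$ players with the following property. Each $p_i\in A$ is queried at most $q$ times, and $(i/n,\gamma(i/n))$ is special for $p_i$.

For fixed $\gamma$ and $A$, this has probability at most $\pi_0^{|A|}$, by the standard product argument for decision trees with separate budgets (compare \cite{NRS}). In detail, let $X_p$ be the best achievable probability of naming a special point of $\gamma$ for $p$, given the answers of $p$ so far and what remains of a budget of $q$ queries. Set $X_p=0$ once the budget is exceeded. The players are independent given the transcript. A query changes only one $X_p$, and does not increase it in expectation. So $\prod_{p\in A}X_p$ is a supermartingale. It starts at or below $\pi_0^{|A|}$, and its final value bounds the conditional probability of the event.

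A union bound over $\gamma$ and $A$ gives probability at most $3^n2^n\pi_0^{n/6}=2^{-n}$. Averaging over the random choices of a fair randomized protocol, we see that it makes more than $qn/6=\Omega(Kn)$ queries with probability at least $1-2^{-n}$ on our distribution.
\end{proof}

\subsection{Deterministic Protocols}
Our last bound is a small variation on the value trees of \cite{EP11,FH}. It shows that Theorem~\ref{thm:ub} needs randomness.

\begin{theorem}\label{thm:det}
For every $K>1$, every deterministic protocol that is fair on all $K$-bounded instances makes $\Omega(n\log n)$ queries on some such instance.
\end{theorem}
\begin{proof}
Choose $0<\delta\le1/20$ with $[1-\delta,1+2\delta]\subseteq[1/K,K]$. For each player, trisect $[0,1]$ repeatedly to depth $h=\lfloor\log_3(n/3)\rfloor$. Each internal node has one \emph{heavy} child, whose mean density exceeds the node's by $2\delta/h$. The mean density of the other two children is lower than the node's by $\delta/h$. A leaf with $a$ heavy edges above it has constant density $1-\delta+3\delta a/h$.

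The adversary answers a query by walking down to the leaf that contains the point evaluated or returned. At each node whose heavy child is undecided, it picks a child off this path. This is possible for a cut because a heavy child holds less than half of the node's value: pick the first child if the requested value lies in the upper half, and the last child otherwise. Each query adds at most one heavy edge to any root-to-leaf path.

Suppose a player is queried at most $h/6-2$ times and receives a piece starting at $y$. The adversary treats the at most two leaves overlapping $[y,y+3/n]$ as further queries. These leaves then have density at most $1-\delta/2$, so the piece must have length at least $(1+\delta/2)/n$. Every other piece has length at least $(1-2\delta)/n$. The lengths sum to at most $1$, so at least $n/5$ players are queried more than $h/6-2$ times.
\end{proof}

\end{document}
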